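# Solvability of Strongly Monotone Equilibrium Problems Via Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a convex set with a complete metric $d$ such that $d(x,(1-t)x+ty)\to0$ uniformly as $t\to0$. We prove that an equilibrium problem on $C$ has a unique solution if its bifunction satisfies the usual Blum–Oettli conditions, is bounded above, and is uniformly monotone with a modulus $\omega$ such that $\omega(t)/t^3\to\infty$ as $t\to0$. No compactness, local convexity or subdifferentiability is assumed. On closed convex subsets of a Banach space, neither the set nor the bifunction has to be bounded. Hence strongly monotone generalized mixed equilibrium problems are solvable in every Banach space under the usual conditions on their data. The conclusion fails for a cubic modulus. As an application, every everywhere defined inverse-strongly monotone operator on a Banach space maps bounded sets to relatively weakly compact sets.

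**Keywords:** Equilibrium problem, Strongly monotone bifunction, Convex compactness, Inverse-strongly monotone operator.

**2020 Mathematics subject classification:** 47H05, 47J20, 49J40, 46A50.

## 1. Introduction

Let $C$ be a nonempty convex subset of a real vector space and let $d$ be a metric on $C$. Topological terms refer to $d$. When $C$ lies in a Banach space $E$, we use the norm metric, and $\langle\cdot,\cdot\rangle$ pairs $E$ with its dual $E^*$. An operator $A:C\to E^*$ is

- strongly monotone if $\langle x-y,Ax-Ay\rangle\ge\alpha\|x-y\|^2$,
- inverse-strongly monotone if $\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2$,

for some $\alpha>0$ and all $x,y\in C$.

The equilibrium problem for $f:C\times C\to\mathbb R$ asks for $x\in C$ with
$$f(x,y)\ge0,\quad\forall y\in C.\tag{1.1}$$
We write $EP(f)$ for its solution set. The customary assumptions are:

(C1) $f$ vanishes on the diagonal;

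(C2) $f(x,y)+f(y,x)\le0$ for all $x,y\in C$;

(C3) $\limsup_{t\downarrow0}f((1-t)x+tz,y)\le f(x,y)$ for all $x,y,z\in C$;

(C4) every function $f(x,\cdot)$ is convex and lower semicontinuous.

In a Banach space, (1.1) contains the generalized mixed equilibrium problem
$$f(x,y)+\langle y-x,Ax\rangle+\varphi(y)-\varphi(x)\ge0,\quad\forall y\in C,\tag{1.2}$$
and therefore variational inequalities and convex minimization.

A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. We consider the following strengthening of (C2):

(M) $f(x,y)+f(y,x)\le-\omega(d(x,y))$ for all $x,y\in C$, where $\omega$ is a modulus and $\lim_{t\downarrow0}\omega(t)/t^3=\infty$.

The case $\omega(t)=\alpha t^2$ is *strong monotonicity* of $f$. The only link that we require between the metric and the convex structure is

(B) $\beta(t):=\sup\{d(x,(1-s)x+sy):x,y\in C,\ 0\le s\le t\}\to0$ as $t\downarrow0$.

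This holds for every bounded convex subset of a topological vector space whose topology is given by a translation-invariant metric $d$.

In 1972 Fan [7] proved his existence theorem for (1.1) on compact convex sets. In 1994 Blum and Oettli [2] treated monotone bifunctions under a coercivity condition that involves a compact set. In 2009 Takahashi and Zembayashi [14] and Zhang [15] derived resolvents for (1.1) and (1.2) in smooth, strictly convex, reflexive spaces.

In 2017 Alimohammady, Ramazannejad, Bagheri and Shahkoohi [1] used these resolvents in iterative schemes for systems of problems (1.2), coupled with an inverse-strongly monotone variational inequality and with fixed point and zero point problems. Their space is 2-uniformly convex, so every equilibrium subproblem of their scheme is strongly monotone. Its solvability is nevertheless obtained from reflexivity [1, Lemma 2.11].

Completeness is known to replace compactness in two other situations. Oettli and Théra [12] gave an equilibrium form of Ekeland's principle in complete metric spaces. Their triangle inequality for $f$ forces $f(x,y)+f(y,x)\ge0$, which is opposite to (C2). Secondly, minimizing sequences of a uniformly convex function are Cauchy. An argument of this kind underlies the Delbaen–Schachermayer version [5, Lemma A1.1] of the theorem of Komlós [8], and Žitković's work on convex compactness [16]. A general monotone problem, however, comes with no such function to minimize.

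This leads us to ask whether strong monotonicity and completeness produce a solution on their own. We prove the following.

- If $d$ is complete, (B) holds, and $f$ is bounded above and satisfies (C1)–(C4) and (M), then (1.1) has exactly one solution (Theorem 3.2).
- On a closed convex subset of any Banach space, (C1)–(C4) and (M) alone suffice (Theorem 3.5).
- Both statements fail if the modulus $\omega(t)=t^3/6$ is allowed (Example 3.3).
- An inverse-strongly monotone operator defined on a whole Banach space maps bounded sets to relatively weakly compact sets (Theorem 3.7).

The existence theorems do not assume that $f$ comes from an operator. The function $f(x,\cdot)$ may have no subgradient at $x$. In Theorem 3.2 the balls need not be convex, and the ambient space may have trivial dual.

The proof passes to an order-invariant limit, in the manner of Brunel and Sucheston [4]. It then compares averages of random samples of many very different sizes, using the standard coupling of probability densities by one Poisson process. The short chain in Step 5 is modelled on the compression waves by which Michor and Mumford [11] showed that the $L^2$ geodesic distance on diffeomorphism groups vanishes. A recent result in a similar spirit, not used here, is that nontrivial Markov type forces superreflexivity [13].

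## 2. Preliminaries

We shall use three known results.

**Lemma 2.1.** [3] *Let $K\subset\mathbb R^n$ be nonempty, compact and convex. Let $T:K\rightrightarrows\mathbb R^n$ be upper semicontinuous with nonempty compact convex values. Then there are $z\in K$ and $\xi\in Tz$ with $\langle y-z,\xi\rangle\ge0$ for all $y\in K$.*

**Lemma 2.2.** (Mecke's formula [9, Theorem 4.1]) *Let $\Pi$ be a Poisson process of unit intensity on an open set $W\subset\mathbb R^2$. If $G$ is bounded and measurable and $V\subset W$ has finite area, then*
$$\mathbb E\sum_{w\in\Pi\cap V}G(w,\Pi)=\int_V\mathbb E\,G(w,\Pi\cup\{w\})\,dw.$$

**Lemma 2.3.** [6] *A bounded subset of a Banach space is relatively weakly compact if, for every sequence $\{x_n\}$ in it, there is a norm convergent sequence $z_n\in\operatorname{conv}\{x_k:k\ge n\}$.*

Recall that a finite iterated limit along ultrafilters is a limit along a single ultrafilter on the product set.

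**Lemma 2.4.** *For $j\ge1$, let $\mathcal V_j$ be an ultrafilter on a set $Z_j$, and let $h_j:Z_j\times Z_{j+1}\to[0,1]$ satisfy*
$$\lim_{z,\mathcal V_j}\ \lim_{z',\mathcal V_{j+1}}h_j(z,z')<\varepsilon_j.$$
*Then there are $z_j\in Z_j$ with $h_j(z_j,z_{j+1})<\varepsilon_j$ and $\lim_{z',\mathcal V_{j+1}}h_j(z_j,z')<\varepsilon_j$ for all $j$.*

*Proof.* Choose the points successively. Each of the at most two conditions on the next point $z_j$ defines a member of $\mathcal V_j$. □

Following [16], we call $C$ *convexly compact* if every family of closed convex subsets of $C$ with the finite intersection property has a common point. The next lemma is the classical argument of Minty, in the form that we need.

**Lemma 2.5.** *If $C$ is convexly compact and $f$ satisfies (C1)–(C4), then $EP(f)$ is nonempty, closed and convex. If (M) also holds, it is a single point.*

*Proof.* The sets $K_y=\{x:f(y,x)\le0\}$ are closed and convex. Given $y_1,\dots,y_n$, condition (C2) gives $\sum_{i,j}\mu_i\mu_jf(y_i,y_j)\le0$ for every probability vector $\mu$. By the minimax theorem for matrices, some probability vector $\lambda$ satisfies $\sum_j\lambda_jf(y_i,y_j)\le0$ for all $i$. Then $\sum_j\lambda_jy_j\in\bigcap_iK_{y_i}$. Hence $\bigcap_yK_y\ne\emptyset$.

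Let $x$ belong to this intersection, let $y\in C$, and put $y_t=(1-t)x+ty$. Then
$$0=f(y_t,y_t)\le(1-t)f(y_t,x)+tf(y_t,y)\le tf(y_t,y),$$
so $f(x,y)\ge0$ by (C3). Conversely, $EP(f)\subset\bigcap_yK_y$ by (C2). Finally, two solutions $x,x'$ satisfy $f(x,x')+f(x',x)\ge0$, so they coincide under (M). □

Suppose now that $d\le1$ and that (M) holds. For $0<r<1$ put
$$\Lambda(r)=\sup\{t/\omega(t):r\le t\le1\}.$$
If $\omega(t)\ge ct^3$ on $(0,t_0]$, then $\Lambda(r)\le\max\{1/(cr^2),1/\omega(t_0)\}$. Since $c$ can be taken arbitrarily large, we have
$$\lim_{r\downarrow0}r^2\Lambda(r)=0,\qquad d(x,y)\le r-\Lambda(r)\big(f(x,y)+f(y,x)\big).\tag{2.1}$$
The next lemma replaces $f$ by a bounded bifunction that is affine in its second variable. It is essential that the upper bound does not depend on $r$.

**Lemma 2.6.** *Let $d\le1$ satisfy (B). Let $f\le M$ satisfy (C1) and (M) and be convex in its second variable. For each $r\in(0,1)$ there are $L\ge M$ and $a:C\times C\to[-L,M]$ such that $a(x,\cdot)$ is affine, $a(x,x)=0$, and*
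$$d(x,y)\le2r-\Lambda(r)\big(a(x,y)+a(y,x)\big),\quad\forall x,y\in C.\tag{2.2}$$

*Proof.* Choose $\tau\in(0,\frac12)$ with $\beta(2\tau)\le r/2$, and put $L=M/\tau$. Each requirement on $a$ is a closed condition on finitely many of its values. By Tychonoff's theorem it is therefore enough to construct $a$ on $K\times K$, where $K\subset C$ is a polytope.

Identify the affine hull of $K$ with $\mathbb R^n$, and let $K^\circ$ be the interior of $K$. For $z\in K^\circ$ and $0<t\le 1$, the set $(1-t)z+tK$ is a Euclidean neighbourhood of $z$. So by (B), $d$ is continuous on $K^\circ\times K^\circ$ for the Euclidean topology.

For $z\in K^\circ$ choose a subgradient $\xi(z)$ of $f(z,\cdot)|_K$ at $z$. Thus $\langle y-z,\xi(z)\rangle\le f(z,y)$ for $y\in K$. With $\xi=\xi(z)$ and $\xi'=\xi(z')$, we obtain from (2.1)
$$\langle y-z,\xi\rangle\le M\quad(y\in K),\qquad d(z,z')\le r+\Lambda(r)\langle z-z',\xi-\xi'\rangle.\tag{2.3}$$
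The first inequality shows that $\xi(\cdot)$ is locally bounded on $K^\circ$. Let $Tz$ be the convex hull of all limits of sequences $\xi(z_k)$ with $z_k\to z$. Then $T$ is upper semicontinuous with nonempty compact convex values. Passing to limits and convex combinations shows that (2.3) holds for all $\xi\in Tz$ and $\xi'\in Tz'$.

Fix $c\in K^\circ$. For $x\in K$, apply Lemma 2.1 on $(1-2\tau)x+\tau c+\tau K\subset K^\circ$. This gives
$$z_x=(1-2\tau)x+\tau c+\tau v_x,\qquad\xi_x\in Tz_x,$$
where $v_x$ minimizes $\langle\cdot,\xi_x\rangle$ on $K$. Define
$$a(x,y)=(1-2\tau)\langle y-x,\xi_x\rangle.$$
If $\mu$ is the maximum of $\langle\cdot,\xi_x\rangle$ on $K$, then
$$M\ge\mu-\langle z_x,\xi_x\rangle\ge(1-2\tau)\big(\mu-\langle x,\xi_x\rangle\big)+\tau\big(\mu-\langle v_x,\xi_x\rangle\big).$$
Both terms on the right are nonnegative. The first gives $a\le M$, and the second gives $a\ge-M/\tau$.

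By the minimizing property, $\langle v_x-v_y,\xi_x-\xi_y\rangle\le0$. Hence
$$\langle z_x-z_y,\xi_x-\xi_y\rangle\le-a(x,y)-a(y,x).$$
Since $d(x,z_x)\le r/2$ and $d(y,z_y)\le r/2$, inequality (2.2) follows from (2.3). □

## 3. Main Results

All the positive results rest on the following theorem, in which $d$ need not be complete.

**Theorem 3.1.** *Let $C$ be a convex set with a metric $d$ satisfying (B). Suppose that some $f:C\times C\to\mathbb R$ is bounded above, is convex in its second variable, and satisfies (C1) and (M). Let $\mathcal K$ be a family of convex subsets of $C$ with the finite intersection property. Then there is a Cauchy sequence $\{y_j\}$ in $C$ such that*
$$\lim_{j\to\infty}\ \sup_{K\in\mathcal K}d(y_j,K)=0.$$
*In particular, for every sequence $\{x_n\}$ in $C$ there is a Cauchy sequence $z_n\in\operatorname{conv}\{x_k:k\ge n\}$.*

*Proof.* Replacing $d$ by $\min\{d,1\}$, we may assume $d\le1$. Let $f\le M$. We divide the argument into seven steps.

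**Step 1.** We pass to an order-invariant model. Fix an ultrafilter $\mathcal U$ on $C$ containing $\mathcal K$. Let $\mathcal P$ be the set of finitely supported probability measures on $\mathbb R$, and let $\delta_s$ be the unit mass at $s$. For a bounded $h:C\times C\to\mathbb R$ and $x,y\in\mathcal P$ supported in $\{s_1<\dots<s_k\}$, put
$$\hat h(x,y)=\lim_{c_1,\mathcal U}\cdots\lim_{c_k,\mathcal U}h\Big(\sum_ix(s_i)c_i,\sum_iy(s_i)c_i\Big).$$
Adding unused points $s_i$ does not change this number. Neither does moving $x$ and $y$ by the same strictly increasing map.

The function $\hat d$ is a pseudometric on $\mathcal P$. If $t=\frac12\|x-y\|_1$, we can write $x=(1-t)z+tx'$ and $y=(1-t)z+ty'$ with $z,x',y'\in\mathcal P$. Therefore
$$\hat d(x,y)\le2\beta\big(\tfrac12\|x-y\|_1\big).\tag{3.1}$$
If $a$ is given by Lemma 2.6, then $\hat a$ and $\hat d$ inherit the conclusions of that lemma.

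**Step 2.** We define random elements of $\mathcal P$. Let $\Pi$ be a Poisson process of unit intensity on $(0,1)\times(0,\infty)$. For a step probability density $\rho$ on $(0,1)$ and $k\in\mathbb N$, put
$$S_k^\rho=\{s:(s,h)\in\Pi\text{ for some }h\le k\rho(s)\}.$$
Let $u_k^\rho$ be the uniform probability measure on $S_k^\rho$. For $\mathbf k=(k_1<\dots<k_n)$ put
$$x_{\mathbf k}^\rho=\frac1n\sum_{i=1}^nu_{k_i}^\rho.$$
The size of $S_k^\rho$ is a Poisson variable of mean $k$, so $u^\rho_k$ is undefined with probability $e^{-k}$. When an argument is undefined, we give $\hat d$ the value $1$ and $\hat a$ the value $0$. These events contribute nothing to the limits below.

Fix a free ultrafilter on $\mathbb N$. To each point $t$ of a finite subset of $(0,1)$ attach an integer variable $k_t$. We write $\operatorname{Lim}$ for the iterated limit in these variables along the ultrafilter, with smaller $t$ further outside. Thus, for $t<t'$, the variable $k_{t'}$ tends to infinity while $k_t$ is fixed. In particular, only increasing tuples matter.

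For nonempty finite $P,Q\subset(0,1)$, let $\mathbf k(P)=(k_t)_{t\in P}$ and
$$\Delta_0\big((P,\rho_1),(Q,\rho_2)\big)=\operatorname{Lim}\mathbb E\,\hat d\big(x_{\mathbf k(P)}^{\rho_1},x_{\mathbf k(Q)}^{\rho_2}\big).$$
This is a pseudometric. It depends on $P$ and $Q$ only through their order pattern.

Let $e(\mathbf k,\mathbf l)$ be the expected $\hat d$-distance between $x^1_{\mathbf k}$ and an independent copy of $x^1_{\mathbf l}$ translated to $(1,2)$. Here the superscript $1$ denotes the constant density. Put
$$\varepsilon(n,n')=\lim_{k_1}\cdots\lim_{k_n}\ \lim_{l_1}\cdots\lim_{l_{n'}}e(\mathbf k,\mathbf l).$$
Steps 3–6 will show that
$$\varepsilon(n,n')\to0\quad\text{as }n,n'\to\infty.\tag{3.2}$$

If $F$ is the distribution function of $\rho$, then the map
$$(s,h)\mapsto\big(F(s),h/\rho(s)\big),\tag{3.3}$$
defined where $\rho>0$, preserves area and the order of first coordinates. It carries the construction for $\rho$ to the construction for the density $1$. Also, the restrictions of $\Pi$ to disjoint strips are independent. Consequently,
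$$\Delta_0\big((P,\rho_1),(Q,\rho_2)\big)=\varepsilon(|P|,|Q|)\tag{3.4}$$
whenever $P$ and $\rho_1$ are carried by $(0,\frac12)$, and $Q$ and $\rho_2$ are carried by $(\frac12,1)$.

For Steps 3–6, fix integers $R\ge4$ and $m\ge1$, and put
$$\theta=1/R,\qquad N=2mR,\qquad r=\theta/N,\qquad\Lambda=\Lambda(r).$$
Let $a$ and $L$ be given by Lemma 2.6 for this $r$. The numbers $\varepsilon(n,n')$ do not depend on these choices.

**Step 3.** We compute the mean values of $\hat a$. Given $\mathbf k=(k_1<\dots<k_n)$, put $k_0=0$ and $k_{n+1}=\infty$. For $0\le i\le n$ and $u\in(0,1)$ define
$$\psi_i^{\mathbf k}(u)=\mathbb E\,\hat a(x^+,\delta_u).$$
Here $x^+$ is the measure $x^1_{\mathbf k}$ built from $\Pi\cup\{(u,h)\}$, where $k_i<h\le k_{i+1}$. It does not depend on the choice of $h$ in this range. The function $\psi_i^{\mathbf k}$ takes values in $[-L,M]$. It is measurable, because $\hat a$ depends only on the weights, which are rational, and on the order pattern.

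Let $\rho_1,\rho_2$ be strictly positive step densities with distribution functions $F_1,F_2$. Suppose that $l\rho_2\le k_{i+1}\rho_1$. We claim that
$$\Big|\mathbb E\,\hat a(x_{\mathbf k}^{\rho_1},u_l^{\rho_2})-\int_0^1\psi_i^{\mathbf k}(F_1)\,dF_2\Big|\le\frac L{\sqrt l}+\frac{2Lk_i}l.\tag{3.5}$$
Since $\hat a$ is affine in its second variable, the expectation differs from
$$\frac1l\,\mathbb E\sum_{s\in S_l^{\rho_2}}\hat a(x_{\mathbf k}^{\rho_1},\delta_s)$$
by at most $L\,\mathbb E\big|1-|S_l^{\rho_2}|/l\big|\le L/\sqrt l$. By Lemma 2.2, the last displayed quantity is $1/l$ times an integral over $\{(s,h):h\le l\rho_2(s)\}$. By (3.3), the integrand equals $\psi_i^{\mathbf k}(F_1(s))$ outside the region $\{h\le k_i\rho_1(s)\}$. That region has area $k_i$, and (3.5) follows.

Let $\psi_i^n=\lim_{k_1}\cdots\lim_{k_n}\psi_i^{\mathbf k}$ in the weak\* topology of $L^\infty(0,1)$. Suppose that $|P|=n$, that $q\notin P$, and that exactly $i$ points of $P$ lie below $q$. In the iterated limit, $k_{i+1}\to\infty$ with $l=k_q$ fixed, and then $l\to\infty$ with $k_i$ fixed. So (3.5) gives
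$$\operatorname{Lim}\mathbb E\,\hat a\big(x_{\mathbf k(P)}^{\rho_1},u_{k_q}^{\rho_2}\big)=\int_0^1\psi_i^n(F_1)\,dF_2.\tag{3.6}$$
Next apply (3.5) with $\rho_1=\rho_2=1$ and $l=k_{i+1}$, for $0\le i<n$. Since $\hat a(x,x)=0$, summing over $i$ and passing to the limit gives
$$\sum_{i=0}^{n-1}\int_0^1\psi_i^n(u)\,du=0.\tag{3.7}$$

**Step 4.** We put the positions and the sample sizes on the same footing. A *state* is a triple $\sigma=(n,F,H)$, where $n\in\mathbb N$ and $F,H$ are increasing piecewise linear homeomorphisms of $[0,1]$. With $U$ uniform on $(0,1)$, put
$$P_\sigma=\Big\{H^{-1}\Big(\frac{i-U}n\Big):1\le i\le n\Big\}.$$
For states $\sigma_1=(n_1,F_1,H_1)$ and $\sigma_2=(n_2,F_2,H_2)$, use independent variables $U_1,U_2$ and define
$$\Delta(\sigma_1,\sigma_2)=\mathbb E\,\Delta_0\big((P_{\sigma_1},F_1'),(P_{\sigma_2},F_2')\big).$$
The function $\Delta$ satisfies the triangle inequality. Put
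$$\Psi_n(u,v)=\mathbb E\,\psi^n_{\lfloor nv+U\rfloor}(u),$$
$$\Gamma(\sigma_1,\sigma_2)=\int_0^1\!\!\int_0^1\Psi_{n_1}\big(F_1(s),H_1(t)\big)\,dF_2(s)\,dH_2(t).$$

The sets $P_{\sigma_1}$ and $P_{\sigma_2}$ are almost surely disjoint. A uniformly chosen point $q\in P_{\sigma_2}$ has distribution function $H_2$ and is independent of $U_1$. Almost surely, exactly $\lfloor n_1H_1(q)+U_1\rfloor$ points of $P_{\sigma_1}$ lie below it. Thus (2.2) and (3.6) give
$$\Delta(\sigma_1,\sigma_2)\le2r-\Lambda\big(\Gamma(\sigma_1,\sigma_2)+\Gamma(\sigma_2,\sigma_1)\big).\tag{3.8}$$

For $v$ uniform on $(0,1)$ and independent of $U$, the index $\lfloor nv+U\rfloor$ takes each of the values $0$ and $n$ with probability $1/(2n)$. It takes each intermediate value with probability $1/n$. By (3.7), $\iint\Psi_n=\frac1{2n}\int(\psi_n^n-\psi_0^n)$. Since also $\Psi_n\le M$, we get
$$\Big|\iint\Psi_n\Big|\le\frac Ln,\qquad\iint|\Psi_n|\le2M+\frac Ln.\tag{3.9}$$

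**Step 5.** We move almost all of the mass across the point $\frac12$ by a short chain. Fix $n$. Put
$$\psi(u)=\int_0^1\Psi_n(u,v)\,dv,\qquad I_j=\Big(\frac{j-1}N,\frac jN\Big),\qquad b_j=\int_{I_j}\psi,$$
and let $c_j=b_j-b_{j-1}$ for $2\le j\le N$.

For $2\le j\le N-1$, define a homeomorphism $g_j$ of $[0,1]$ as follows. It is the identity outside $[\frac{j-2}N,\frac{j+1}N]$, it sends $\frac jN$ to $\frac{j-1}N$, and it is linear on the two remaining intervals. Then $2-g_j'-(g_j^{-1})'$ equals $-\frac12,\,1,\,-\frac12$ on $I_{j-1},I_j,I_{j+1}$ respectively, and vanishes elsewhere.

For the states $(n,F,H)$ and $(n,g_j\circ F,H)$, the two values of $\Gamma$ in (3.8) are $\int\psi\,dg_j$ and $\int\psi\,dg_j^{-1}$. Hence, for all $F$ and $H$,
$$\Delta\big((n,F,H),(n,g_j\circ F,H)\big)\le2r+\Lambda\Big(\frac{c_j-c_{j+1}}2+\frac{2L}n\Big).\tag{3.10}$$

Let $\gamma=\|\psi\|_1/m^2$. There is $j_0\in[2,2m]$ with $c_{j_0}\le\gamma$, since otherwise
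$$\|\psi\|_1\ge\sum_{j=1}^m(b_{j+m}-b_j)>m^2\gamma.$$
Symmetrically, there is $j_1\in[N-2m+1,N-1]$ with $-c_{j_1+1}\le\gamma$.

Choose $F_-$ with $F_-(\frac12)=j_1/N$, and put
$$F_+=g_{j_0}\circ g_{j_0+1}\circ\cdots\circ g_{j_1}\circ F_-.$$
Then $F_+(\frac12)=(j_0-1)/N$, so that
$$F_-(\tfrac12)\ge1-\theta,\qquad F_+(\tfrac12)\le\theta.\tag{3.11}$$
Add the inequalities (3.10) for $j_0\le j\le j_1$. The terms $c_j$ telescope, and (3.9) gives, for every $H$,
$$\Delta\big((n,F_-,H),(n,F_+,H)\big)\le2Nr+\Lambda\Big(\frac{2M+L/n}{m^2}+\frac{2NL}n\Big).\tag{3.12}$$

The variables $F$ and $H$ play the same role in (3.8). Repeating the argument with $\psi(v)=\int_0^1\Psi_n(u,v)\,du$, we find $H_-$ and $H_+$ that satisfy (3.11) and for which $\Delta((n,F_+,H_-),(n,F_+,H_+))$ obeys the bound in (3.12). Finally, (3.8) and (3.9) give
$$\Delta\big((n,F_+,H_+),(n',F_+,H_+)\big)\le2r+\Lambda\Big(\frac Ln+\frac L{n'}\Big).$$
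Thus the states $\sigma_-=(n,F_-,H_-)$ and $\sigma_+=(n',F_+,H_+)$ satisfy
$$\limsup_{n,n'\to\infty}\Delta(\sigma_-,\sigma_+)\le6\theta+\frac{4M\Lambda(r)}{m^2}.\tag{3.13}$$

**Step 6.** We prove (3.2). Let $n,n'>R$. By (3.11) for $H_-$, at most $\theta n+1$ points of $P_{\sigma_-}$ lie outside $(0,\frac12)$. Replace them by new points of $(0,\frac12)$, and call the resulting $n$-point set $P$. Let $\rho$ be the density $F_-'$ conditioned on $(0,\frac12)$. By the law of large numbers,
$$\tfrac12\big\|u_k^{F_-'}-u_k^\rho\big\|_1\to1-\int_0^1\min\{F_-',\rho\}\le\theta$$
in probability as $k\to\infty$. Since $2\theta+1/n<3\theta$, inequality (3.1) yields
$$\Delta_0\big((P_{\sigma_-},F_-'),(P,\rho)\big)\le2\beta(3\theta).$$
In the same way, $(P_{\sigma_+},F_+')$ is within $2\beta(3\theta)$ of a pair carried by $(\frac12,1)$ whose set has $n'$ points.

We have $r=\theta^2/(2m)$. So (3.4) and (3.13) give
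$$\limsup_{n,n'\to\infty}\varepsilon(n,n')\le4\beta(3\theta)+6\theta+16M\theta^{-4}r^2\Lambda(r).$$
Let $m\to\infty$ and use (2.1). Then let $R\to\infty$ and use (B). This proves (3.2).

**Step 7.** We return to $C$. Choose $n_j$ with $\varepsilon(n_j,n_{j+1})<2^{-j}$ for $j\ge1$. Lemma 2.4 gives tuples $\mathbf k^j$ with $e(\mathbf k^j,\mathbf k^{j+1})<2^{-j}$.

Take independent copies of the measures $x^1_{\mathbf k^j}$ and translate the $j$-th one to $(j,j+1)$. The sum of the consecutive $\hat d$-distances has expectation less than $1$. Choose an outcome for which this sum is less than $1$. By our convention, all the measures are then defined. We obtain $w_j\in\mathcal P$, supported in $(j,j+1)$, with
$$\sum_j\hat d(w_j,w_{j+1})<\infty.$$

If $w_j$ has support $s_1<\dots<s_k$, let $\mathcal V_j$ be the image of the $k$-fold product of $\mathcal U$ under the map $(v_1,\dots,v_k)\mapsto\sum_iw_j(s_i)v_i$. Each $K\in\mathcal K$ is convex and belongs to $\mathcal U$, so it belongs to $\mathcal V_j$. The support of $w_j$ precedes that of $w_{j+1}$, and hence
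$$\lim_{y,\mathcal V_j}\ \lim_{z,\mathcal V_{j+1}}d(y,z)=\hat d(w_j,w_{j+1}).$$

Apply Lemma 2.4 with the summable sequence $\varepsilon_j=\hat d(w_j,w_{j+1})+2^{-j}$. We get $y_j\in C$ with $d(y_j,y_{j+1})<\varepsilon_j$, so $\{y_j\}$ is Cauchy. Moreover, the ball of radius $\varepsilon_j$ about $y_j$ belongs to $\mathcal V_{j+1}$, so it meets every $K\in\mathcal K$. This proves the first assertion.

For the second, take $K_n=\operatorname{conv}\{x_k:k\ge n\}$ and choose $z_n\in K_n$ with $d(y_n,z_n)<\varepsilon_n$. □

**Theorem 3.2.** *Let $C$ be a nonempty convex set with a complete metric satisfying (B). Let $f:C\times C\to\mathbb R$ be bounded above and satisfy (C1)–(C4) and (M). Then:*

*(a) $C$ is convexly compact;*

*(b) problem (1.1) has exactly one solution;*

*(c) every bifunction on $C$ satisfying (C1)–(C4) has an equilibrium point, and any system of such problems has a common solution if each of its finite subsystems does.*

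*Proof.* If the members of $\mathcal K$ are closed, the limit of the sequence in Theorem 3.1 belongs to all of them. This is (a). Assertions (b) and (c) follow from (a) and Lemma 2.5. □

**Example 3.3.** A cubic modulus is not sufficient. Let
$$C=\{x\in c_0:1\ge x_1\ge x_2\ge\cdots\}.$$
With the convention $x_0=1$, define $A:C\to\ell^1$ by
$$(Ax)_i=x_i^2-x_{i+1}^2-(x_{i-1}-x_i),\qquad i\ge1.$$
The set $C$ is bounded, closed and convex, and $\|Ax\|_1\le2$. The bifunction $f(x,y)=\langle y-x,Ax\rangle$ is bounded and satisfies (C1), (C3) and (C4).

Monotonicity comes from a discrete form of the familiar $L^2$ identity for monotone solutions of Burgers' equation. Put $h=x-y$ and $s=x+y$. Then
$$2h_i(h_is_i-h_{i+1}s_{i+1})=h_i^2(s_i-s_{i+1})+s_{i+1}(h_i-h_{i+1})^2+(h_i^2s_i-h_{i+1}^2s_{i+1}).$$
Also $2h_i(h_i-h_{i-1})\ge h_i^2-h_{i-1}^2$, $h_0=0$, and $s_i-s_{i+1}\ge|h_i-h_{i+1}|$. Summing over $i$ gives
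$$\langle x-y,Ax-Ay\rangle\ge\frac12\sum_{i\ge1}h_i^2|h_i-h_{i+1}|\ge\frac16\|x-y\|_\infty^3.$$
The last inequality follows by summing $|h_i|^3-|h_{i+1}|^3\le3h_i^2|h_i-h_{i+1}|$ over a tail.

Now let $y^n\in C$ consist of $n$ ones followed by zeros. For every $x\in C$,
$$\lim_{n\to\infty}f(x,y^n)=\sum_{i\ge1}(1-x_i)(Ax)_i\le\int_0^12u(1-u)\,du-\int_0^1(1-u)\,du=-\frac16.$$
Thus $EP(f)=\emptyset$.

**Remark 3.4.** (i) Condition (B) cannot be omitted from Theorem 3.2. On $C=(0,\infty)$ take the complete metric $d(x,y)=|\log(x/y)|$ and $f(x,y)=1-y/x$. Then $f\le1$, (C1)–(C4) hold, and $f(x,y)+f(y,x)\le-d(x,y)^2$. However, $EP(f)=\emptyset$.

(ii) Let $C$ be a convex set of nonnegative random variables that is closed and bounded in probability. Theorem 3.2 applies with
$$d(x,y)=\|e^{-x/2}-e^{-y/2}\|_2,\qquad f(x,y)=2\,\mathbb E\big(e^{-(x+y)/2}-e^{-x}\big),$$
because $f(x,y)+f(y,x)=-2d(x,y)^2$. The known convex compactness of such sets [5, 16] is thus a special case in which $f$ is built from a convex potential.

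When the metric comes from a linear topology, the boundedness assumptions can be relaxed.

**Theorem 3.5.** *Let $E$ be a topological vector space whose topology is given by a complete translation-invariant metric. Let $C\subset E$ be nonempty, closed and convex, and let $f:C\times C\to\mathbb R$ satisfy (C1)–(C4) and (M).*

*(a) If $C$ is a bounded subset of the topological vector space $E$ and each $f(x,\cdot)$ is bounded below, then $C$ is convexly compact and (1.1) has exactly one solution.*

*(b) If $E$ is a Banach space with its norm metric, then (1.1) has exactly one solution, with no further assumption.*

*Proof.* (a) The function $p(y)=\sup_{x\in C}f(x,y)$ is lower semicontinuous. It is finite, since $p(y)\le-\inf_{x\in C}f(y,x)$ by (C2). By Baire's theorem, $p$ is bounded above on a relative neighbourhood of some $y_0\in C$.

As $C$ is bounded, this neighbourhood contains $C'=(1-t)y_0+tC$ for some $t\in(0,1)$. The set $C'$ is complete and satisfies (B), and $f$ is bounded above on $C'\times C'$. By Theorem 3.2, $C'$ is convexly compact. Hence so is its affinely homeomorphic image $C$, and Lemma 2.5 applies.

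(b) Fix $x_0\in C$ and put $C_n=\{x\in C:\|x-x_0\|\le n\}$. Each $f(x,\cdot)$ has a continuous affine minorant, so it is bounded below on $C_n$. By (a), the problem restricted to $C_n$ has a solution $x$.

We bound $\|x-x_0\|$ by subdividing a segment, as is done for operators in [10, Proposition 4.1]. Suppose that $\|x-x_0\|=n$, and put $x_i=x_0+\frac in(x-x_0)$. For $1\le i<n$, convexity and (M) give
$$f(x_i,x_{i+1})\ge-f(x_i,x_{i-1})\ge f(x_{i-1},x_i)+\omega(1).$$
Since $f(x_{n-1},x_n)\le-f(x,x_{n-1})\le0$, it follows that
$$(n-1)\,\omega(1)\le-\inf_{y\in C_1}f(x_0,y).$$
This is impossible for large $n$, and for such $n$ we have $\|x-x_0\|<n$. For any $y\in C$ and small $t>0$, we then obtain
$$0\le f(x,(1-t)x+ty)\le tf(x,y).$$
So $x\in EP(f)$. Uniqueness follows from (M). □

**Corollary 3.6.** *Let $C$ be a nonempty closed convex subset of an arbitrary Banach space $E$. Let $f$ satisfy (C1)–(C4), let $A:C\to E^*$ be continuous and monotone, and let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous. If $f$ or $A$ is strongly monotone, then (1.2) has exactly one solution.*

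*Proof.* The left side of (1.2) is a strongly monotone bifunction satisfying (C1)–(C4). Apply Theorem 3.5(b). □

Our last result applies Theorem 3.1 to the convex hull of the image of a ball.

**Theorem 3.7.** *Let $E$ be a Banach space and let $A:E\to E^*$ be inverse-strongly monotone. Then $A$ maps bounded sets to relatively weakly compact sets.*

*Proof.* Let $\alpha$ be the constant of $A$, and let $B$ be the closed ball of radius $R$ about $0$. Since $A$ is Lipschitz, $C=\operatorname{conv}A(B)$ has finite diameter $D$. We construct a bounded strongly monotone bifunction on $C$.

Let $G\subset E$ be a finite-dimensional subspace, equipped with an inner product $(\cdot|\cdot)$. Let $\eta>0$ and $y\in C$. By Minty's theorem in $G$, there is a unique $x=x(y)\in G$ with
$$\langle z,Ax-y\rangle+\eta(z|x)=0,\quad\forall z\in G.$$
For $b\in B\cap G$, the inequality $\langle x-b,Ax-Ab\rangle\ge0$ gives
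$$\langle x,Ab-y\rangle+\eta(x-b|x)\le\langle b,Ab-y\rangle\le RD.\tag{3.14}$$

Fix $y,y'\in C$, and take $G$ so large that both belong to $\operatorname{conv}A(B\cap G)$. Average (3.14) over a convex representation of $y'$ and use $(x-b|x)\ge-(b|b)/4$. This gives
$$\limsup_{\eta\downarrow0}\langle x(y),y'-y\rangle\le RD.\tag{3.15}$$
Averaging instead over a representation of $y$ gives $\eta(x-\bar b|x)\le RD$ for a fixed $\bar b\in G$. Therefore $\eta x\to0$, and so $Ax(y)|_G\to y|_G$. The same holds for $y'$. Since $\langle x(y)-x(y'),y-y'\rangle\ge\alpha\|Ax(y)-Ax(y')\|^2$, we obtain
$$\liminf_{\eta\downarrow0}\langle x(y)-x(y'),y-y'\rangle\ge\alpha\|(y-y')|_G\|^2.\tag{3.16}$$

Define
$$f(y,y')=\lim_G\lim_{\eta}\ \max\big\{\langle x(y),y'-y\rangle,\,-RD-\alpha D^2\big\}.$$
The limits are taken along fixed ultrafilters refining $\eta\downarrow0$ and the inclusion order on the subspaces $G$. By (3.15), $f$ is real valued and $f\le RD$. It vanishes on the diagonal and is convex in $y'$. By (3.15) and (3.16),
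$$f(y,y')+f(y',y)\le\max\{-\alpha\|y-y'\|^2,-\alpha D^2\}=-\alpha\|y-y'\|^2.$$
Theorem 3.1 and Lemma 2.3 now show that $C$ is relatively weakly compact. □

**Remark 3.8.** The proof of Theorem 3.1 uses ultrafilters and gives no algorithm or rate of convergence. We do not know whether the upper bound on $f$ can be removed from Theorem 3.2 for a general metric satisfying (B).

## References

1. M. Alimohammady, M. Ramazannejad, Z. Bagheri, R. J. Shahkoohi, Common Zero Points of Two Finite Families of Maximal Monotone Operators Via Iteration Methods, *Iranian Journal of Mathematical Sciences and Informatics*, **12**(2), (2017), 73-99.
2. E. Blum, W. Oettli, From Optimization and Variational Inequalities to Equilibrium Problems, *Math. Student*, **63**, (1994), 123-145.
3. F. E. Browder, The Fixed Point Theory of Multi-valued Mappings in Topological Vector Spaces, *Math. Ann.*, **177**, (1968), 283-301.
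4. A. Brunel, L. Sucheston, On J-convexity and Some Ergodic Super-properties of Banach Spaces, *Trans. Amer. Math. Soc.*, **204**, (1975), 79-90.
5. F. Delbaen, W. Schachermayer, A General Version of the Fundamental Theorem of Asset Pricing, *Math. Ann.*, **300**, (1994), 463-520.
6. J. Diestel, W. M. Ruess, W. Schachermayer, On Weak Compactness in $L^1(\mu,X)$, *Proc. Amer. Math. Soc.*, **118**, (1993), 447-453.
7. K. Fan, A Minimax Inequality and Applications, *Inequalities III* (O. Shisha, ed.), Academic Press, New York, (1972), 103-113.
8. J. Komlós, A Generalization of a Problem of Steinhaus, *Acta Math. Acad. Sci. Hungar.*, **18**, (1967), 217-229.
9. G. Last, M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, Cambridge, 2017.
10. L. Liu, W. M. Moursi, J. Vanderwerff, Strongly Nonexpansive Mappings Revisited: Uniform Monotonicity and Operator Splitting, arXiv:2205.09040, (2022).
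11. P. W. Michor, D. Mumford, Vanishing Geodesic Distance on Spaces of Submanifolds and Diffeomorphisms, *Doc. Math.*, **10**, (2005), 217-245.
12. W. Oettli, M. Théra, Equivalents of Ekeland's Principle, *Bull. Austral. Math. Soc.*, **48**, (1993), 385-392.
13. OpenAI, Nontrivial Markov Type Forces Superreflexivity, preprint, github.com/openai/math, (2026).
14. W. Takahashi, K. Zembayashi, Strong and Weak Convergence Theorems for Equilibrium Problems and Relatively Nonexpansive Mappings in Banach Spaces, *Nonlinear Anal.*, **70**, (2009), 45-57.
15. S. Zhang, Generalized Mixed Equilibrium Problem in Banach Spaces, *Appl. Math. Mech. (Engl. Ed.)*, **30**, (2009), 1105-1112.
16. G. Žitković, Convex Compactness and Its Applications, *Math. Financ. Econ.*, **3**, (2010), 1-12.
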